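# Maximum bias and breakdown point of the minimum profile Hellinger distance estimator in a semiparametric mixture

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Breakdown point; maximum bias; minimum profile Hellinger distance; semiparametric mixture models.

*MSC 2010:* Primary 62G35; secondary 62G05

*Abstract:* We ask which outliers the minimum profile Hellinger distance (MPHD) estimator can withstand in a mixture of a known density and an unknown symmetric density. The estimator is understood as the global minimizer of its criterion. We show that two clusters of arbitrarily remote outliers can steer it to any location in an explicit sublevel set of the profile distance. Under identifiability and regularity conditions, the maximum bias of the location at a small contamination level $\varepsilon$ is asymptotically $\sqrt{2\varepsilon}$ times the efficient standard deviation. We also give an exact formula for the breakdown point. It holds at every mixture for remote outliers. For arbitrary contamination it holds whenever the known component has weight at least $4/9$, and this constant is sharp. A least favourable contamination is a distant mirror image of the signal. The breakdown point is always below $1/5$. When the unknown component has small weight $p$ and finite chi-squared divergence from the known one, it is of order $p^2$, whereas the best Fisher consistent functional attains order $p$.

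## 1. INTRODUCTION

Suppose that observations are drawn from the density

$$h(x)=\pi f_0(x)+(1-\pi)f(x-\mu),\quad x\in\mathbb R, \tag{1}$$

where $f_0$ is a known density, $f$ is an unknown even density, and the proportion $\pi$ and the location $\mu$ are to be estimated. In multiple testing, $f_0$ is the null density of a test statistic and $1-\pi$ is the fraction of signals, which is usually small.

Bordes, Delmas, & Vandekerkhove (2006) studied the identifiability of model (1). Bordes & Vandekerkhove (2010) constructed an asymptotically normal estimator, and Ma & Yao (2015) treated efficient estimation; see Xiang, Yao, & Yang (2019) for a review. Xiang, Yao, & Wu (2014) proposed the minimum profile Hellinger distance (MPHD) estimator for this model. Its main attraction is robustness, which they supported by simulations with 2% of outliers from $U(10,20)$.

For parametric models, the robustness of minimum Hellinger distance estimation is well understood. Beran (1977) showed that the effect of a gross error vanishes as the error moves to infinity. Tamura & Boos (1986) obtained a breakdown point of at least $1/4$ for multivariate location and covariance. Simpson (1987) and Lindsay (1994) obtained $1/2$ in other settings, and Roy et al. (2023, 2026) extended such results to large families of divergences. The general bound of Roy et al. (2023) rests on two separation assumptions: the outliers become singular to the model densities with bounded parameters, and the true density becomes singular to the model densities with diverging parameters. Both fail in model (1), because $f$ can put mass anywhere.

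Less is known when the nuisance parameter is a density. Beran (1978), for the centre of symmetry, and Wu & Karunamuni (2015), for general profile estimators, studied stability under small perturbations. The argument of Donoho & Liu (1988) bounds the bias of a regular minimum Hellinger distance functional by $O(\sqrt\varepsilon)$ at contamination level $\varepsilon$, but it does not say whether gross errors can produce this order. To our knowledge, neither the maximum bias nor the breakdown point has been determined for model (1), or even for the centre of symmetry.

In this article, we study both quantities. The starting point is that remote outliers add half of their mass to the profile criterion when they have no mirror image about the candidate centre, and nothing when they are symmetric about it. This difference persists however far away they are, and it leads to the following results.

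1. Remote outliers can move the fitted location to any point of a sublevel set of the profile distance (Theorem 1).
2. At an identifiable and regular mixture, the parameter values that contamination can produce shrink, at rate $\sqrt\varepsilon$, to an explicit line segment (Theorem 2).
3. The breakdown point has an exact formula for remote outliers, and the same formula holds for arbitrary contamination if $\pi\ge4/9$. Without the known component, the breakdown point is exactly $1/5$ (Theorem 3).
4. Steering and breakdown carry over to the kernel-based estimator with a nonrandom bandwidth (Theorem 4).
5. A weighted $L_1$ functional attains the largest breakdown point of any Fisher consistent functional, and has bias $O(\varepsilon)$ under the conditions of Theorem 2 (Theorem 5).

Section 2 states the results, and Section 3 applies them to two designs of Xiang, Yao, & Wu (2014). Section 4 discusses their scope. All proofs are in the Appendix.

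## 2. MPHD ESTIMATION UNDER CONTAMINATION

### 2.1. The MPHD Functional

Let $\mathscr F$ be the set of even densities and let $\Theta=[0,1]\times\mathbb R$. For $\boldsymbol\theta=(\pi,\mu)\in\Theta$ and $l\in\mathscr F$, write $h_{\boldsymbol\theta,l}=\pi f_0+(1-\pi)l(\cdot-\mu)$. Denote the $L_2$ and $L_1$ norms by $\|\cdot\|$ and $\|\cdot\|_1$. For nonnegative integrable functions put

$$D(g,m)=\|\sqrt g-\sqrt m\|^2,\qquad R_\mu g(x)=g(2\mu-x).$$

The MPHD functional $T(g)$ is the set of $\boldsymbol\theta\in\Theta$ that minimize $\inf_{l\in\mathscr F}D(g,h_{\boldsymbol\theta,l})$. This is the functional of Xiang, Yao, & Wu (2014) under the symmetry assumption that they invoke for identifiability. Without that assumption the criterion does not depend on $\mu$.

It is convenient to leave the total mass of the fit free. Define

$$\mathscr C_\mu=\{af_0+s:\ a\ge0,\ 0\le s\in L_1,\ R_\mu s=s\},\qquad \Delta(g,\mu)=\inf_{m\in\mathscr C_\mu}D(g,m). \tag{2}$$

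For a density $m$, the minimum of $D(g,tm)$ over $t\ge0$ is $\|g\|_1-(\int\sqrt{gm})^2$, and it occurs at $t=(\int\sqrt{gm})^2$. Hence $T(g)$ consists of the pairs $(a/\|m\|_1,\mu)$ such that $\mu$ minimizes $\Delta(g,\cdot)$ and $m=af_0+s$ attains the infimum in (2). Such an $m$ has mass $\|g\|_1-\Delta(g,\mu)$. Lemma 2 in the Appendix shows that $T(g)$ is never empty.

Throughout, the true density is $h=h_{\boldsymbol\theta_0,f}$, where $\boldsymbol\theta_0=(\pi_0,\mu_0)$, $0<\pi_0<1$ and $h\ne f_0$. We write

$$p=1-\pi_0,\qquad f_1=f(\cdot-\mu_0),\qquad s_0=pf_1 .$$

Multiplying $g$ by a positive constant does not change $T(g)$. The contaminated density $(1-\varepsilon)h+\varepsilon q$ can therefore be replaced by $h+\eta q$, where $\eta=\varepsilon/(1-\varepsilon)$ is the contamination odds. A sequence of densities $q_j$ is called *remote* if $\int_{-M}^Mq_j\to0$ for every $M$. Finally, $K$ is an even density supported by $[-1,1]$, and $K_b=b^{-1}K(\cdot/b)$.

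### 2.2. Remote Outliers and Maximum Bias

Our first theorem describes where remote outliers can send the location. It needs neither smoothness nor identifiability.

**Theorem 1.** *Let $\eta>0$.*

1. *If $q_j$ is remote and $(\pi_j,\mu_j)\in T(h+\eta q_j)$, then every finite limit point $\nu$ of $\mu_j$ satisfies $\Delta(h,\nu)\le\eta/2$.*
2. *Conversely, suppose that $\Delta(h,\nu)<\eta/2$. Let $M_j\to\infty$, $b_j\to0$ and*
$$q_j=\tfrac12K_{b_j}(\cdot-\nu-M_j)+\tfrac12K_{b_j}(\cdot-\nu+M_j).$$
*If $h_j$ are densities with $\|h_j-h\|_1\to0$, $\eta_j\to\eta$ and $(\pi_j,\mu_j)\in T(h_j+\eta_jq_j)$, then $\mu_j\to\nu$.*

To treat arbitrary contamination at a small level, we use the following conditions.

(A1) The only $\boldsymbol\theta\in\Theta$ with $h=h_{\boldsymbol\theta,l}$ for some $l\in\mathscr F$ is $\boldsymbol\theta_0$.

(A2) The density $f$ is positive and absolutely continuous, and $I_f=\int f'^2/f<\infty$.

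(A3) With $R=R_{\mu_0}$, $\dot m=(f_0,-s_0')^T$ and $V=\dot m-R\dot m$, the matrix

$$J=\frac12\int\frac{VV^T}{h+Rh} \tag{3}$$

is nonsingular.

If $f_0$ is even and $\mu_0\neq0$, integrating a linear relation between the entries of $V$ shows that (A3) fails only when $f$ is the convolution of $f_0$ with the uniform density on $[-|\mu_0|,|\mu_0|]$. Let $e_1,e_2$ be the standard basis of $\mathbb R^2$, and set

$$\Sigma=J^{-1}-\pi_0^2e_1e_1^T,\qquad \gamma=(\Sigma_{12},\Sigma_{22})^T/\sqrt{\Sigma_{22}} .$$

**Theorem 2.** *Suppose that (A1)–(A3) hold. Let $\mathscr R_\varepsilon$ be the union of the sets $T\{(1-\varepsilon)h+\varepsilon q\}$ over all densities $q$. Then, as $\varepsilon\to0$,*

$$\varepsilon^{-1/2}(\mathscr R_\varepsilon-\boldsymbol\theta_0)\ \to\ \{t\gamma:|t|\le\sqrt2\}$$

*in the Hausdorff distance. In particular,*

$$\sup_{\mathscr R_\varepsilon}|\mu-\mu_0|=\sqrt{2\varepsilon\Sigma_{22}}+o(\sqrt\varepsilon),\qquad \sup_{\mathscr R_\varepsilon}|\pi-\pi_0|=|\Sigma_{12}|\sqrt{2\varepsilon/\Sigma_{22}}+o(\sqrt\varepsilon).$$

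*The same conclusions hold if $q$ must vanish on $[-M_\varepsilon,M_\varepsilon]$, for any finite $M_\varepsilon$.*

**Remark 1.** *The matrix $\Sigma$ is the semiparametric variance bound for $\boldsymbol\theta$ (compare Ma & Yao, 2015). Indeed, the scores of the model are the mean-zero functions $(\zeta^T\dot m+\tilde s)/h$ in $L_2(h)$ with $R\tilde s=\tilde s$, where $\zeta$ is the derivative of $\boldsymbol\theta$ along the submodel. The function $J^{-1}V/(h+Rh)-\pi_0e_1$ has entries of this form, has covariance $\zeta$ with such a score, and has covariance matrix $\Sigma$.*

### 2.3. Breakdown Point

Let $\eta^*$ be the infimum of those $\eta$ for which there are densities $q_j$ and points $(\pi_j,\mu_j)\in T(h+\eta q_j)$ with $|\mu_j|\to\infty$. The breakdown point is $\varepsilon^*=\eta^*/(1+\eta^*)$. Define $\eta^*_{\rm rem}$ in the same way using remote sequences only.

For $1\le c\le2$ and $y,z\ge0$, introduce the clipped Hellinger loss

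$$\psi_c(y,z)=\begin{cases}(\sqrt y-\sqrt z)^2,&y\le c^2z,\\ (1-1/c)y-(c-1)z,&y>c^2z,\end{cases}\qquad G_c(g)=\min_{a\ge0}\int\psi_c(g,af_0),$$

and put

$$\eta_0=\max_{1\le c\le2}\ \frac{4-2c}{c}\,G_c(h). \tag{4}$$

If $c$ attains this maximum and $a$ attains $G_c(h)$, let

$$r=(h/c^2-af_0)_+ . \tag{5}$$

Thus $r$ is proportional to the part of $h$ that rises above a multiple of the null density. It has the same form as the update in Step 1 of the algorithm of Xiang, Yao, & Wu (2014). The next theorem shows that its mirror image is least favourable.

**Theorem 3.** *With $\eta_0$ and $r$ defined by (4) and (5), the following statements hold.*

1. *$\eta^*_{\rm rem}=\eta_0<\|r\|_1$. If $\eta_0<\eta\le\|r\|_1$, all locations in $T(h+\eta R_Mr/\|r\|_1)$ diverge as $M\to\infty$.*
2. *If $\pi_0\ge4/9$, then $\eta^*=\eta_0$. For every $\pi_0$, we have $(3-2\sqrt2)\eta_0\le\eta^*\le\eta_0$.*
3. *For every $\pi_0<4/9$, there is a mixture with standard normal $f_0$ for which $\eta^*<\eta_0$.*
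4. *If the known component is removed from the model, so that the fitted location maximizes $\int\sqrt{gR_\mu g}$, then $\varepsilon^*=1/5$ at every symmetric density.*

The functional in part 4 is the one underlying the adaptive location estimator of Beran (1978). The size of (4) is governed by the affinity $\rho=\int\sqrt{hf_0}$.

**Corollary 1.** *We have*

$$\tfrac14(1-\rho^2)\le\eta_0\le\min\{2(1-\rho^2),\,p/4\},$$

*and hence $\varepsilon^*\le p/(4+p)<1/5$. If $f_0$ and $f_1$ are fixed and $\chi^2=\int(f_1-f_0)^2/f_0$ is finite, then*

$$\varepsilon^*=\tfrac12\chi^2p^2\{1+o(1)\}\quad\text{as }p\to0 .$$

### 2.4. The Kernel-Based Estimator

Let $X_1,\ldots,X_n$ be independent with density $h$, and let $\hat h_n=n^{-1}\sum_iK_{b_n}(\cdot-X_i)$ with a nonrandom bandwidth $b_n$. When points are added to the sample, the bandwidth is kept at $b_n$, and $\hat\mu$ denotes any location obtained by applying $T$ to the new kernel estimate. Following Donoho & Huber (1983), let $k_n^*$ be the least number of added points with which $|\hat\mu|$ can be made arbitrarily large.

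**Theorem 4.** *Suppose that $b_n\to0$ and $nb_n\to\infty$.*

1. *Let $\Delta(h,\nu)<\eta/2$, $2k_n/n\to\eta$ and $M_n\to\infty$. If $k_n$ points are added at each of $\nu-M_n$ and $\nu+M_n$, then $\hat\mu\to\nu$ almost surely.*
2. *If $\pi_0\ge4/9$, then $k_n^*/n\to\eta_0$ almost surely.*
3. *Suppose that (A2) holds. Fix the sample and put $H_n=\|\hat h_n^{1/2}-h^{1/2}\|$. If $\tau>0$ and the integer $k$ satisfy*
$$k/n>(H_n+\tau\sqrt{I_f})^2(1+b_n/\tau),$$
*then there is a $\nu$ such that adding $k$ points at each of $\nu\pm M$ forces $|\hat\mu-\mu_0|>\tau$ for all large $M$.*

For example, if $b_n=n^{-1/5}$ and $H_n=o_p(n^{-3/10})$, part 3 shows that $2\lceil\sqrt n\rceil$ arbitrarily distant outliers can cause an error of order at least $n^{-3/10}$.

### 2.5. Comparison With Other Functionals

Call a functional *Fisher consistent* if, at every density in the model, it returns a nonempty set of parameters that represent that density. Its breakdown odds is defined as in Section 2.3. Let

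$$\bar\eta=\min_{a\ge0}\|h-af_0\|_1,\qquad T_1(g)=\arg\min_{\boldsymbol\theta\in\Theta}\ (1+|\mu|)\inf_{l\in\mathscr F}\|g-h_{\boldsymbol\theta,l}\|_1 .$$

The last theorem shows that the orders $\sqrt\varepsilon$ and $p^2$ are not forced by the model. It adapts familiar ideas on indistinguishable contaminations and total variation fitting (Donoho & Liu, 1988; He & Simpson, 1993).

**Theorem 5.** *We have $\frac p2\|f_1-f_0\|_1\le\bar\eta\le p$, and the following statements hold.*

1. *Every Fisher consistent functional has breakdown odds at most $\bar\eta$.*
2. *$T_1$ is Fisher consistent and has breakdown odds $\bar\eta$.*
3. *Under (A1)–(A3), the maximum bias of $T_1$ is $O(\varepsilon)$ as $\varepsilon\to0$.*

## 3. EXAMPLES

The following bounds are analytic and involve no simulation.

**Example 1 (Steering).** Case I of Xiang, Yao, & Wu (2014) is $0.3N(0,1)+0.7N(1.5,1)$. Take $\nu=1.05$. Let $U$ and $U'$ be independent, each equal to $-1.05$ with probability $0.3$ and to $0.45$ otherwise. Then $EU=0$ and $EU^2=0.4725$. With $\phi$ the standard normal density, Jensen's inequality gives

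$$h(\nu\pm x)=\phi(x)Ee^{\pm Ux-U^2/2}\ge\phi(x)e^{-0.23625}.$$

Also, $\int\{h(\nu+x)-h(\nu-x)\}^2/\phi(x)\,dx=4E\sinh(UU')$. Fitting the symmetric function $(\sqrt h+\sqrt{R_\nu h})^2/4$, we obtain

$$\Delta(h,\nu)\le\tfrac14D(h,R_\nu h)\le\tfrac14e^{0.23625}E\sinh(UU')<0.0047 .$$

By Theorem 4, 1% of remote outliers can make $\hat\mu$ converge to $1.05$ instead of $1.5$. This is half the contamination level of the original simulations.

**Example 2 (Breakdown).** Their Case V is $0.85N(0,4)+0.15N(3,1)$. Corollary 1 gives $\varepsilon^*\le0.15/4.15<3.7\%$. The probabilities that the two components assign to $(1.5,\infty)$ differ by more than $0.706$, so $\bar\eta>0.1059$. The breakdown point of $T_1$ therefore exceeds $9.5\%$.

## 4. DISCUSSION

A single cluster of distant outliers has no mirror image about any moderate centre. By Lemma 1 below, it adds nearly the same amount to the profile criterion at all such centres. This helps to explain the good performance of the MPHD estimator under $U(10,20)$ contamination. Outliers that mirror each other, or that mirror the signal, behave differently, and robustness studies for models with a symmetric nuisance density should include them.

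Our results concern the global minimizer with $f_0$ known. They do not describe the output of a local algorithm, a null density with unknown parameters, or a bandwidth that reacts to the outliers. Restricting $\mu$ to a compact interval prevents it from diverging but does not prevent the steering in Theorem 1. For $\pi_0<4/9$, the breakdown odds under arbitrary contamination is determined here only within a factor of six. We make no claim about the efficiency of $T_1$.

## APPENDIX

We first collect some elementary facts and three lemmas, and then prove the theorems in order.

The function $\sqrt D$ is a metric, and

$$D(g,m)\le\|g-m\|_1\le\sqrt{D(g,m)}\,\big(\|g\|_1^{1/2}+\|m\|_1^{1/2}\big).$$

Hence $D$ is uniformly continuous on bounded subsets of $L_1$, and so is $\Delta(\cdot,\mu)$, uniformly in $\mu$. In (2) it suffices to consider $\|m\|_1\le\|g\|_1$. By the Cauchy–Schwarz inequality, $D$ is subadditive:

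$$D(g_1+g_2,m_1+m_2)\le D(g_1,m_1)+D(g_2,m_2).$$

Projecting $\sqrt u$ onto the functions symmetric about $\mu$ gives

$$S(u,\mu):=\min_{s\ge0,\,R_\mu s=s}D(u,s)=\tfrac12\Big(\|u\|_1-\int\sqrt{uR_\mu u}\Big).$$

Therefore

$$\Delta(g+u,\mu)\le\Delta(g,\mu)+S(u,\mu)\le\Delta(g,\mu)+\tfrac12\|u\|_1. \tag{6}$$

Direct calculation shows that

$$\psi_c(y,z)=\min_{t\ge0}\{(\sqrt y-\sqrt{z+t})^2+(c-1)t\}, \tag{7}$$

with the minimum at $t=(y/c^2-z)_+$, and that

$$\partial_y\psi_c=1-\max\{\sqrt{z/y},1/c\},\quad \partial_z\psi_c=1-\min\{\sqrt{y/z},c\},\quad \partial_c\psi_c=(y/c^2-z)_+ . \tag{8}$$

It also gives

$$(1-1/c)(\sqrt y-\sqrt z)^2\le\psi_c(y,z)\le(\sqrt y-\sqrt z)^2,\qquad \psi_c(z+t,z)\le(1-1/c)t\quad(t\ge0). \tag{9}$$

Since $\min_aD(h,af_0)=1-\rho^2$ and $h=\pi_0f_0+s_0$, it follows that

$$(1-1/c)(1-\rho^2)\le G_c(h)\le\min\{1-\rho^2,(1-1/c)p\}. \tag{10}$$

The map $a\mapsto\int\psi_c(g,af_0)$ has the nondecreasing derivative $1-\int f_0\min\{c,\sqrt{g/(af_0)}\}$. This is positive for $a>\|g\|_1$, so every minimizer satisfies $a\le\|g\|_1$. Now let $g=h$ and $c>1$. The derivative is negative for $a<\pi_0$. At any of its zeros, the set $\{0<h<c^2af_0\}$ has positive measure, so the derivative is strictly positive to the right of that zero. Thus the minimizer in $G_c(h)$ is unique and lies in $[\pi_0,1]$.

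For $1\le c<2$ we write

$$\lambda_c=\frac{c-1}{2-c},\qquad \kappa_c=\lambda_c+\frac12=\frac{c}{4-2c}.$$

**Lemma 1.** *Let $g_j,u_j\ge0$ be bounded in $L_1$. Suppose that there are sets $E_j$, symmetric about $\mu_j$, with $\int_{E_j}(g_j+f_0)+\int_{E_j^c}u_j\to0$. Then*

$$\Delta(g_j+u_j,\mu_j)=\Delta(g_j,\mu_j)+S(u_j,\mu_j)+o(1).$$

*In particular, if $q_j$ is remote, then $\Delta(g+\eta q_j,\mu)=\Delta(g,\mu)+\eta S(q_j,\mu)+o(1)$ uniformly for bounded $\mu$.*

*Proof.* The upper bound is (6). Let $m_j=a_jf_0+s_j\in\mathscr C_{\mu_j}$ have bounded mass. Splitting the integral over $E_j$ and $E_j^c$ and using uniform continuity, we get

$$D(g_j+u_j,m_j)=D(u_j,s_j1_{E_j})+D(g_j,a_jf_0+s_j1_{E_j^c})+o(1).$$

Both restrictions of $s_j$ are symmetric about $\mu_j$, which gives the lower bound. For the last assertion, take any bounded sequence $\mu_j$ and let $E_j=\{x:|x-\mu_j|>N_j\}$, where $N_j\to\infty$ slowly enough. ■

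If $q_j$ consists of translates of one density moving to infinity, then $S(q_j,\mu)\to1/2$ uniformly for bounded $\mu$. In this case Lemma 1 yields

$$\Delta(g+\eta q_j,\mu)\ge\eta/2-o(1)\quad\text{uniformly for bounded }\mu. \tag{11}$$

**Lemma 2.** *Let $g\ge0$ be integrable and nonzero.*

1. *If $m\in\mathscr C_\mu$, then $\Delta(g,\mu)\le\int\psi_2(g,m)$.*
2. *Let $|\mu_j|\to\infty$, and let $B_j$ be the half-line that ends at $\mu_j$ and contains the origin. Let $u_j\ge0$ be bounded in $L_1$ and put $v_j=u_j1_{B_j}$. Then, for $1\le c<2$,*
$$\Delta(g+u_j,\mu_j)\ge G_c(g+v_j)-\lambda_c\|u_j-v_j\|_1-o(1).$$
3. *The function $\Delta(g,\cdot)$ is continuous, is at most $G_2(g)$, and tends to $G_2(g)$ at infinity. The infimum in (2) is attained, and $T(g)\neq\emptyset$.*

*Proof.* (1) Put $t=(g/4-m)_+$. Then $m+t+R_\mu t\in\mathscr C_\mu$. By subadditivity and (7),

$$D(g,m+t+R_\mu t)\le D(g,m+t)+\|t\|_1=\int\psi_2(g,m).$$

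(2) The masses of $g$ and $f_0$ on $B_j^c$ tend to zero. For $m_j=a_jf_0+s_j\in\mathscr C_{\mu_j}$ of bounded mass, we therefore have

$$D(g+u_j,m_j)=D(g+v_j,a_jf_0+s_j1_{B_j})+D(u_j-v_j,s_j1_{B_j^c})+o(1). \tag{12}$$

The inequality $2\sqrt{us}\le(2-c)s+u/(2-c)$ gives $(\sqrt u-\sqrt s)^2\ge(c-1)s-\lambda_cu$. Since $s_j$ has equal masses on $B_j$ and $B_j^c$, the second term on the right of (12) is at least $(c-1)\|s_j1_{B_j}\|_1-\lambda_c\|u_j-v_j\|_1$. Now apply (7).

(3) The upper bound follows from part 1 with $m=af_0$. When $u_j=0$, the second term on the right of (12) equals $\|s_j1_{B_j}\|_1$, so (7) with $c=2$ gives the limit.

For fixed $(a,\mu)$, an optimal $s$ is obtained by minimizing a continuous, convex and coercive function of the common value $s(x)=s(2\mu-x)$, separately for each $x$. The least minimizer is measurable, and it is integrable because $D(g,af_0+s)\le D(g,af_0)$. The resulting minimum tends to infinity with $a$. It is continuous in $(a,\mu)$, as one sees by translating $g$ and $f_0$ instead of $s$. So the infimum in (2) is attained and is continuous in $\mu$. A continuous function that tends to its supremum at infinity attains its infimum. ■

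**Lemma 3.** *Suppose that (A1)–(A3) hold. Let $m_j=a_jf_0+s_j\in\mathscr C_{\mu_j}$ satisfy $\|m_j-h\|_1\to0$, and put $w_j=(a_j-\pi_0,\mu_j-\mu_0)^T$. Then $w_j=O(\|m_j-h\|_1)$. Moreover, for every odd, compactly supported $C^1$ function $\varphi$,*

$$\int\varphi(\cdot-\mu_j)(m_j-h)=w_j^T\int\varphi(\cdot-\mu_0)\dot m+o(|w_j|). \tag{13}$$

*Proof.* We have $\Delta(h,\mu_j)\to0$, while $G_2(h)>0$ by (10). Hence $\mu_j$ is bounded by Lemma 2(3). The sequence $a_j$ is also bounded. At any limit point $(a,\mu)$, the function $h-af_0$ is nonnegative and symmetric about $\mu$. Thus $w_j\to0$ by (A1).

Since $\int\varphi(\cdot-\mu_j)s_j=0$, the left side of (13) equals

$$(a_j-\pi_0)\int\varphi(\cdot-\mu_j)f_0-\int\varphi(\cdot-\mu_j)s_0 .$$

A Taylor expansion and an integration by parts give (13). The vectors $\int\varphi(\cdot-\mu_0)\dot m=\frac12\int\varphi(\cdot-\mu_0)V$ span $\mathbb R^2$, since otherwise $\zeta^TV=0$ almost everywhere for some $\zeta\ne0$, contrary to (A3). Applying (13) to two functions with linearly independent vectors gives the bound on $w_j$. ■

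*Proof of Theorem 1.* (1) Along a subsequence with $\mu_j\to\nu$, Lemma 1 and (6) give

$$\Delta(h,\mu_j)-o(1)\le\Delta(h+\eta q_j,\mu_j)\le\Delta(h+\eta q_j,\mu_0)\le\eta/2 .$$

The claim follows by continuity.

(2) Let $E_j$ be the union of the support of $q_j$ and its reflection about $\mu_j$. Its measure is at most $8b_j$, so Lemma 1 applies. Comparing $\mu_j$ with $\nu$, at which $S(q_j,\nu)=0$, we obtain

$$\Delta(h,\mu_j)+\eta S(q_j,\mu_j)\le\Delta(h,\nu)+o(1). \tag{14}$$

If $\mu_j$ is at distance at least $b_j$ from each of $\nu$ and $\nu\pm M_j$, then $S(q_j,\mu_j)=1/2$. This contradicts (14) for large $j$. If $\mu_j$ is within $b_j$ of $\nu+M_j$ or $\nu-M_j$ along a subsequence, then eventually $S(q_j,\mu_j)\ge1/4$, and $\Delta(h,\mu_j)\to G_2(h)\ge\Delta(h,\nu)$. This also contradicts (14). Hence $|\mu_j-\nu|<b_j$ for all large $j$. ■

*Proof of Theorem 2.* We may scale by $\sqrt\eta$ instead of $\sqrt\varepsilon$. Note that $\gamma$ is proportional to $J^{-1}e_2$ and that $\gamma^TJ\gamma=1$.

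*Step 1: all limit points lie on the segment.* Let $\eta_j\to0$ and $g_j=h+\eta_jq_j$, with arbitrary densities $q_j$. Let $m_j=a_jf_0+s_j\in\mathscr C_{\mu_j}$ be a global best fit to $g_j$. By (6), $D(g_j,m_j)\le\eta_j/2$. Also $D(g_j,h)\le\eta_j$, so $D(m_j,h)=O(\eta_j)$. Since $\|m_j\|_1=1+O(\eta_j)$, the fitted proportion is $a_j+O(\eta_j)$. By Lemma 3 and weak compactness, every subsequence has a further subsequence along which $m_j\to h$ almost everywhere,

$$w_j/\sqrt{\eta_j}\to\zeta,\qquad (\sqrt{m_j}-\sqrt h)/\sqrt{\eta_j}\rightharpoonup\tfrac12\omega\sqrt h\quad\text{weakly in }L_2,$$

for some $\zeta\in\mathbb R^2$ and $\omega\in L_2(h)$.

The functions $(\sqrt{g_j}-\sqrt h)/\sqrt{\eta_j}$ are nonnegative and bounded in $L_2$. Their inner products with the positive function $\sqrt h$ are at most $\sqrt{\eta_j}/2$. They therefore tend weakly to zero. By weak lower semicontinuity of the norm,

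$$(\sqrt{m_j}-\sqrt{g_j})/\sqrt{\eta_j}\rightharpoonup\tfrac12\omega\sqrt h,\qquad \int\omega^2h\le2. \tag{15}$$

Write $m_j-h=(\sqrt{m_j}-\sqrt h)(\sqrt{m_j}+\sqrt h)$ in (13), divide by $\sqrt{\eta_j}$ and pass to the limit. This shows that $\omega h-\zeta^T\dot m$ is symmetric about $\mu_0$, that is,

$$\omega h-R(\omega h)=\zeta^TV. \tag{16}$$

Next, let $d_j$ be either $a_jf_0$ or $\beta(\cdot-\mu_j)s_j$, where $\beta$ is even, bounded and continuous. Then $|d_j|\le Cm_j$ for a constant $C$, and $m_j+td_j\in\mathscr C_{\mu_j}$ for small $|t|$. Optimality of $m_j$ gives

$$\int(\sqrt{m_j}-\sqrt{g_j})\,d_j/\sqrt{m_j}=0,$$

with $0/0=0$. The functions $d_j/\sqrt{m_j}$ converge almost everywhere and are dominated by $C\sqrt{m_j}$, which converges in $L_2$. Hence they converge in $L_2$, and (15) yields

$$\int\omega f_0=0,\qquad \int\omega\,\beta(\cdot-\mu_0)s_0=0 .$$

Since $s_0>0$ and $\beta$ is arbitrary, the second identity implies $R\omega=-\omega$. By (16), $\omega=\zeta^TV/(h+Rh)$. It follows that

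$$e_1^TJ\zeta=\int\omega f_0=0,\qquad \zeta^TJ\zeta=\int\omega^2h\le2 .$$

Thus $\zeta=t\gamma$ with $|t|\le\sqrt2$.

*Step 2: the whole segment is reached.* For a bounded measurable $\beta$ with $R\beta=\beta$, and for small $|\tau|$, consider

$$m_\tau=(\pi_0+\tau\gamma_1)f_0+\{(1+\tau\beta)s_0\}(\cdot-\tau\gamma_2)\in\mathscr C_{\mu_0+\tau\gamma_2}.$$

By (A2), the square roots of the two summands are differentiable in $L_2$ at $\tau=0$. The function $\sqrt{m_\tau}$ is the Euclidean length of this pair, and length is Lipschitz and smooth away from the origin. By dominated convergence,

$$4\tau^{-2}D(h,m_\tau)\to\int(\gamma^T\dot m+\beta s_0)^2/h .$$

Put $\omega=\gamma^TV/(h+Rh)$. The function $\tilde s=\omega h-\gamma^T\dot m$ is symmetric about $\mu_0$, and $\int\tilde s^2/h<\infty$. Taking $\beta$ to be a truncation of $\tilde s/s_0$ brings the last limit arbitrarily close to $\int\omega^2h=1$. Hence

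$$\Delta(h,\mu_0+\tau\gamma_2)\le\tau^2/4+o(\tau^2).$$

Fix $|t|<\sqrt2$. For small $\eta$, the point $\nu=\mu_0+t\gamma_2\sqrt\eta$ satisfies $\Delta(h,\nu)<\eta/2$. By Theorem 1(2), some $q$ vanishing on $[-M_\varepsilon,M_\varepsilon]$ gives a fitted location within $\eta$ of $\nu$. Because $\gamma_2>0$, Step 1 forces the corresponding rescaled parameter to converge to $t\gamma$. The two steps and compactness of the segment give Hausdorff convergence. ■

*Proof of Theorem 3.* The function maximized in (4) is continuous. By (10), it vanishes at the endpoints and is positive between them. Fix a maximizer $c\in(1,2)$ and write $\kappa=\kappa_c$ and $\lambda=\lambda_c$, so that $G_c(h)=\kappa\eta_0$.

*The mirror contamination.* We use the envelope theorem of Danskin (1966): if a function and its derivative in $c$ are jointly continuous, and its minimizer over a compact set of values of $a$ is unique, then the minimum is differentiable in $c$, with derivative equal to the partial derivative at that minimizer. By (8), this gives $dG_c(h)/dc=\|r\|_1$. Since $d\kappa_c/dc=(2-c)^{-2}$, stationarity of $G_c(h)/\kappa_c$ implies

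$$\eta_0=(2-c)^2\|r\|_1<\|r\|_1 .$$

By (7), $D(h,af_0+r)=\kappa\eta_0-(c-1)\|r\|_1$. For $\eta_0<\eta\le\|r\|_1$, we conclude that

$$\begin{aligned}D(h,af_0+r)+\big(\|r\|_1^{1/2}-\eta^{1/2}\big)^2&\le\kappa\eta_0-(c-1)\|r\|_1+(c-1)^2\|r\|_1\\&=(\kappa-\lambda)\eta_0<\eta/2 .\end{aligned} \tag{17}$$

Let $q_M=R_Mr/\|r\|_1$. The function $af_0+r+R_Mr$ belongs to $\mathscr C_M$. By subadditivity, $\Delta(h+\eta q_M,M)$ is at most the left side of (17), which does not depend on $M$. Comparison with (11) shows that all minimizing locations diverge. Hence $\eta^*\le\eta^*_{\rm rem}\le\eta_0$.

*The basic lower bound.* Let $\eta<\eta_0$, $u_j\ge0$, $\|u_j\|_1\le\eta$ and $|\mu_j|\to\infty$, and define $v_j$ as in Lemma 2. By (6) and Lemma 2(1),

$$\Delta(h+u_j,\mu_0)\le\int\psi_2(h+v_j,h)+\tfrac12\|u_j-v_j\|_1 .$$

Subtracting this from Lemma 2(2) gives

$$\Delta(h+u_j,\mu_j)-\Delta(h+u_j,\mu_0)\ge\Lambda(v_j)-\kappa\eta-o(1), \tag{18}$$

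where

$$\Lambda(v)=G_c(h+v)-\int\psi_2(h+v,h)+\kappa\|v\|_1\ \ge\ G_c(h+v).$$

The last inequality follows from (9) and $\kappa\ge1/2$. Breakdown is excluded whenever $\liminf\Lambda(v_j)>\kappa\eta$.

(1) Suppose that $u_j=\eta q_j$ with $q_j$ remote. Every subsequence has a further subsequence along which $v_j\to0$ almost everywhere and the minimizers in $G_c(h+v_j)$ converge. Fatou's lemma gives $\liminf G_c(h+v_j)\ge G_c(h)=\kappa\eta_0>\kappa\eta$. Thus $\eta^*_{\rm rem}=\eta_0$.

(2) By (7) and Minkowski's inequality, $\sqrt{G_c(h+v_j)}\ge\sqrt{\kappa\eta_0}-\sqrt\eta$. Since $\kappa\ge1/2$, this exceeds $\sqrt{\kappa\eta}$ when $\sqrt{\eta_0}>(1+\sqrt2)\sqrt\eta$. Hence $\eta^*\ge(3-2\sqrt2)\eta_0$.

Now let $\pi_0\ge4/9$. We claim that

$$\Lambda(v)\ge\kappa\eta_0\quad\text{for every }v\ge0\text{ with }\|v\|_1\le\eta_0. \tag{19}$$

From (10), $\kappa\ge1/2$ and $1-1/c\le\lambda$, we get $\eta_0\le2p\lambda\le10\lambda/9$. Let $a'$ attain $G_c(h+v)$. Then $a'\le1+\eta_0$, so $\sqrt{a'}\le1+5\lambda/9$. Since $f_0\le9h/4$,

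$$\sqrt{a'f_0}\le\big(\tfrac32+\tfrac56\lambda\big)\sqrt h\le(1+\kappa)\sqrt h. \tag{20}$$

At a fixed $x$, consider

$$\Phi(t)=\psi_c(h+t,a'f_0)-\psi_2(h+t,h)+\kappa t,\qquad t\ge0 .$$

By (8), for $t>0$,

$$\Phi'(t)=\kappa+\max\Big\{\sqrt{\frac h{h+t}},\frac12\Big\}-\max\Big\{\sqrt{\frac{a'f_0}{h+t}},\frac1c\Big\}.$$

If the second maximum equals $1/c$, then $\Phi'(t)\ge\kappa+1/2-1/c\ge0$. Otherwise, (20) gives $\Phi'(t)\ge\kappa-\kappa\sqrt{h/(h+t)}\ge0$. Integrating $\Phi\{v(x)\}\ge\Phi(0)$ over $x$ yields

$$\Lambda(v)\ge\int\psi_c(h,a'f_0)\ge G_c(h),$$

which is (19). Hence $\eta^*=\eta_0$.

(3) Let $f_0=\phi$ and $\alpha=\int_{|x|>N}\phi$. Take $f=\phi1_{[-N,N]}/(1-\alpha)$ and $\mu_0=\alpha$, and let $N\to\infty$. On $E=\{x:|x-\mu_0|>N\}$ we have $h=\pi_0\phi$, and $\int_E\phi\sim\alpha$. Off $E$ we have $h/\phi=1+O(N\alpha)$ uniformly, and $(N\alpha)^2=o(\alpha)$.

For any fixed $c'\in(1,2)$, (9) shows that the minimizer in $G_{c'}(h)$ tends to 1. The integral over $E$ alone then gives $G_{c'}(h)\ge\alpha(1-\sqrt{\pi_0})^2\{1+o(1)\}$. Letting $c'\downarrow1$ in (4), we obtain

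$$\liminf\eta_0/\alpha\ge2(1-\sqrt{\pi_0})^2 .$$

On the other hand, $u=(4/9-\pi_0)\phi1_E$ satisfies $D(h+u,\phi)\sim\alpha/9$. For any $t>2D(h+u,\phi)$,

$$\Delta\{h+u+t\phi(\cdot-M),M\}\le D(h+u,\phi)<t/2 .$$

By (11), the contamination $u+t\phi(\cdot-M)$ causes breakdown as $M\to\infty$. Therefore

$$\limsup\eta^*/\alpha\le\tfrac49-\pi_0+\tfrac29=2(1-\sqrt{\pi_0})^2-3\big(\tfrac23-\sqrt{\pi_0}\big)^2 ,$$

and $\eta^*<\eta_0$ for large $N$.

(4) Lemmas 1 and 2, the mirror construction and (18) remain valid when $a$ is fixed at zero and $h$ is symmetric about $\mu_0$. In this case $G_c(g)=(1-1/c)\|g\|_1$, and (4) gives $c=4/3$ and $\eta_0=1/4$. The bound $\sqrt{a'f_0}\le(1+\kappa)\sqrt h$ is trivial with $a'=0$, so (19) holds. Hence $\eta^*=1/4$ and $\varepsilon^*=1/5$. ■

*Proof of Corollary 1.* The bounds follow from (10), because $(4-2c)/c\le2$ and the maximum of $(4-2c)(c-1)/c^2$ is $1/4$.

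As $p\to0$, dominated convergence gives $D(h,f_0)/p^2\to\chi^2/4$. Since $1-\rho^2\le D(h,f_0)$, we have $\limsup\eta_0/p^2\le\chi^2/2$. For fixed $c\in(1,2)$, write the minimizer in $G_c(h)$ as $1-t_pp$, where $t_p\in[0,1]$. Along any sequence with $t_p\to t$, Fatou's lemma gives

$$\liminf\frac{G_c(h)}{p^2}\ge\int\frac{(f_1-f_0+tf_0)^2}{4f_0}=\frac{\chi^2+t^2}4 .$$

Letting $c\downarrow1$ yields $\eta_0/p^2\to\chi^2/2$. Theorem 3(2) applies once $p\le5/9$. ■

*Proof of Theorem 4.* Adding $k$ points with kernel estimate $\hat q$ replaces $\hat h_n$ by a multiple of $\hat h_n+(k/n)\hat q$. By Devroye (1983), the kernel estimate of any density converges almost surely in $L_1$ if the bandwidth tends to zero and its product with the sample size tends to infinity.

(1) Apply Theorem 1(2) with $\hat h_n$ in the role of $h_j$.

(2) Fix $\eta<\eta_0$. By (18) and (19), there are $\delta>0$ and $M$ such that

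$$\Delta(h+u,\mu)\ge\Delta(h+u,\mu_0)+\delta\quad\text{whenever }|\mu|\ge M,\ u\ge0,\ \|u\|_1\le\eta .$$

By uniform continuity, the same inequality eventually holds with $\hat h_n$ and $\delta/2$ in place of $h$ and $\delta$. Thus $\liminf k_n^*/n\ge\eta_0$.

Next fix $\eta\in(\eta_0,\|r\|_1)$ and let $k=\lfloor\eta n\rfloor$. Devroye's theorem provides points $y_1,\ldots,y_k$, depending on $n$, whose kernel estimate $\hat q_n$ tends to $r/\|r\|_1$ in $L_1$. Add the points $2M-y_i$ to the sample. For every $M$,

$$\Delta\{\hat h_n+(k/n)R_M\hat q_n,M\}\le D(\hat h_n,af_0+r)+D\{(k/n)\hat q_n,r\}.$$

By (17), the right side is smaller than $k/(2n)$ for large $n$. For each such $n$, letting $M\to\infty$ in (11) shows that $k_n^*\le k$. Hence $\limsup k_n^*/n\le\eta_0$.

(3) Put $A(t)=\int\{K_b(x)K_b(x-2t)\}^{1/2}dx$, where $b=b_n$. By Lemma 1, as $M\to\infty$ the contaminated criterion converges, uniformly for bounded $\mu$, to

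$$Q(\mu)=\Delta(\hat h_n,\mu)+(k/n)\{1-A(\mu-\nu)\}.$$

The function $A$ is continuous, and $\bar A(t)=\max_{t'\le t}A(t')$ increases from 0 to 1 on $[-b,0]$. This interval is covered by at most $1+b/\tau$ steps of length $\tau$. Hence there are $t$ and $t'\in(t,t+\tau]$ with $A(t')\ge\bar A(t)+(1+b/\tau)^{-1}$.

Choose $\nu=\mu_0+\tau-t$. For $|\mu-\mu_0|\le\tau$ we then have $Q(\mu)\ge(k/n)\{1-\bar A(t)\}$. The point $\mu'=\nu+t'$ is within $2\tau$ of $\mu_0$. Translating $s_0$ to $\mu'$ and using $\|(\sqrt{s_0})'\|\le\sqrt{I_f}/2$ gives $\Delta(\hat h_n,\mu')\le(H_n+\tau\sqrt{I_f})^2$. By the assumption on $k$, $Q(\mu')<(k/n)\{1-\bar A(t)\}$, which proves the claim. ■

*Proof of Theorem 5.* Taking $a=\pi_0$ gives $\bar\eta\le p$. Since $|1-a|\le\|h-af_0\|_1$, we also have $p\|f_1-f_0\|_1=\|h-f_0\|_1\le2\bar\eta$.

(1) Let $a$ attain $\bar\eta$, let $\delta>0$, and put $v=(h-af_0)_++\delta f_0$. The function $g_M=af_0+v+R_Mv$ belongs to $\mathscr C_M$. It satisfies $g_M\ge h$ and $\|g_M-h\|_1=\bar\eta+2\delta$. By (11), $\Delta(g_M,\mu)\ge\|v\|_1/2-o(1)$ uniformly for bounded $\mu$. Hence the locations in all representations of $g_M/\|g_M\|_1$ diverge as $M\to\infty$, and every Fisher consistent functional breaks down. Now let $\delta\to0$.

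(2) Let $g$ be a density, let $|\mu_j|\to\infty$, and let $m_j=a_jf_0+s_j\in\mathscr C_{\mu_j}$ have bounded mass. With $B_j$ as in Lemma 2, the equal masses of $s_j$ on the two half-lines give

$$\|g-m_j\|_1=\|g-a_jf_0-s_j1_{B_j}\|_1+\|s_j1_{B_j}\|_1+o(1)\ge\min_{a\ge0}\|g-af_0\|_1-o(1). \tag{21}$$

The criterion defining $T_1(g)$ is continuous in $\boldsymbol\theta$. By (21), it tends to infinity with $|\mu|$ unless $g=f_0$, in which case it vanishes at $\pi=1$. So it attains its minimum. It vanishes exactly when $g-\pi f_0$ is nonnegative and symmetric about $\mu$, which proves Fisher consistency.

Now let $g_j=(h+\eta q_j)/(1+\eta)$ with $\eta<\bar\eta$. For densities $m_j\in\mathscr C_{\mu_j}$ with $|\mu_j|\to\infty$, (21) gives

$$(1+\eta)\|g_j-m_j\|_1\ge\|h-(1+\eta)m_j\|_1-\eta\ge\bar\eta-\eta-o(1).$$

The weighted criterion therefore diverges along $\mu_j$, whereas its value at $\boldsymbol\theta_0$ is at most $2(1+|\mu_0|)$. There is no breakdown below $\bar\eta$, and part 1 gives equality.

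(3) If $g=(1-\varepsilon)h+\varepsilon q$ and $\boldsymbol\theta\in T_1(g)$, comparison with $\boldsymbol\theta_0$ gives $\inf_l\|h-h_{\boldsymbol\theta,l}\|_1\le2\varepsilon(2+|\mu_0|)$. Lemma 3, applied along arbitrary sequences $\varepsilon_j\to0$ and $q_j$, yields $|\boldsymbol\theta-\boldsymbol\theta_0|=O(\varepsilon)$ uniformly in $q$. ■
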